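# Tight Bounds for Complexity Monotone in Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernov, Hutter and Schmidhuber bounded the future loss of Solomonoff's predictor using a complexity $K_*(y|x*)$ that never grows when the condition $x$ is prolonged. We determine how far this complexity can be lowered. On conditions of length at most $n$, the least co-enumerable monotone function satisfying Kraft's inequality is below $K_*$ by $\frac23\log n\pm O(\log\log n)$ in the worst case. We also find the largest gap at each complexity level up to $n$. For the intermediate definitions by enumerable sets, the coefficient is $\frac12$. Finally, we refute the conjecture that the third requirement on these sets is superfluous. At complexity level $k$, the least co-enumerable bound on its price is the prefix complexity $K(k)$.

## 1 Introduction

We study the complexity term in a bound on future prediction errors. Suppose that a computable measure $\mu$ has generated a string $x$, and that Solomonoff's prior $M$ is used to predict the continuation $z$. Chernov, Hutter and Schmidhuber [2, Theorem 7] proved
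$$\log\frac{\mu(z|x)}{M(z|x)}\;\le\;K_*(\mu|x*)+K(\lceil d_\mu(x)\rceil)+O(1),\tag{1}$$
where $d_\mu$ is the randomness deficiency. The complexity $K_*$ was introduced for this purpose. Its programs may read $x$ but are not told where $x$ ends.

Their paper offers four definitions. The official one, $K_*$, uses machines. The proof of (1) uses enumerable sets satisfying three requirements; we denote that version by $K_c$. Dropping the third requirement gives $K_s$. The encoding-free version $K_f$ keeps only co-enumerability, monotonicity and Kraft's inequality, so it is the limit of any improvement that preserves these properties. All four were conjectured to agree within a constant.

Andreev, Posobin and Shen [1], working with plain complexity, found two separations. Their Theorem 8 gives pairs on which the set versions are bounded and the machine version is not. Their Theorem 9 shows that the plain analogues of $K_s$ and $K_f$ can differ by a factor of two. For conditions of length at most $n$, their first construction yields a gap of about $\frac12\log n$, while the upper bound from [2, Lemma 8] is about $\log n$. To our knowledge, neither bound has been improved, and the conjecture on the third requirement has remained open.

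**What's new.** We determine the largest differences for $\ell(x)\le n$, within $O(\log\log n)$.

| Difference | Largest value |
|---|---|
| $K_*-K_f$ | $\frac23\log n$ |
| $K_*-K_c$ and $K_*-K_s$ | $\frac12\log n$ |
| $K_c-K_f$ and $K_s-K_f$ | $\frac12\log n$ |

The upper bound in the last row has an additional term logarithmic in $K_f$. The first row is the main result, and both of its bounds are new. In the other rows the upper bounds are new, and the lower bounds are quantitative forms of the separations in [1]. We also prove that $K_c-K_s$ is unbounded, and we find its optimal bound in terms of $K_s$.

The use of games is standard in this area [6]. The idea of moving an object towards the root of a tree to force new descriptions comes from [1]. Other borrowed tools are credited where they are used.

**Contents.** Sections 2 and 3 give the definitions and a labelling game. Section 4 states the bounds in terms of length. Section 5 settles the conjecture on the third requirement. Sections 6 and 7 prove the lower and upper bounds of Section 4, and Section 8 concludes.

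## 2 Notation & Definitions

**Strings.** Strings are binary, $\epsilon$ is the empty string, and $\ell(x)$ is the length of $x$. We write $x\sqsubseteq x'$ if $x$ is a prefix of $x'$. Two strings are *comparable* if one is a prefix of the other. Other finite objects are identified with strings.

**Asymptotic notation.** Logarithms are binary, and $\le^+$ means inequality within an additive constant. In terms $O(\log\log n)$ we assume $n\ge4$. A function is *enumerable* if it is computably approximable from below, and *co-enumerable* if it is computably approximable from above.

**Prefix complexity.** $K$ denotes prefix complexity. We use the coding theorem [4]: if $P(y|x)\ge0$ is enumerable and $\sum_yP(y|x)\le1$ for all $x$, then $K(y|x)\le^+-\log P(y|x)$.

**Machines.** A *twice prefix* machine has two one-way input tapes without end markers. We write $U(p,v)=y$ if $U$ halts with output $y$ having read exactly $p$ and $v$. For an optimal such machine,
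$$K_*(y|x*):=\min\{\ell(p):U(p,v)=y\text{ for some }v\sqsubseteq x\}.$$

**Sets.** Consider three requirements on an enumerable set $E$ of triples.

- **(R1)** If $(p,x,y),(p,x,y')\in E$, then $y=y'$.
- **(R2)** If $(p,x,y)\in E$, $p\sqsubseteq p'$ and $x\sqsubseteq x'$, then $(p',x',y)\in E$.
- **(R3)** If $(p,x',y),(p',x,y)\in E$, $p\sqsubseteq p'$ and $x\sqsubseteq x'$, then $(p,x,y)\in E$.

We call $E$ *stable* if it satisfies (R1) and (R2), and *correct* if it satisfies all three. The quantity $\min\{\ell(p):(p,x,y)\in E\}$ is denoted by $K_s(y|x*)$ for an optimal stable set, and by $K_c(y|x*)$ for an optimal correct set.

**The encoding-free version.** A function $F(y|x)$ with values in $\mathbb N\cup\{\infty\}$ is *admissible* if it is co-enumerable, does not increase when $x$ is prolonged, and satisfies $\sum_y2^{-F(y|x)}\le1$ for all $x$. The usual mixture argument gives an admissible function $K_f(y|x*)$ that is least within a constant. By [2, Section 6],
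$$K(y|x)\le^+K_f\le^+K_s\le^+K_c\le^+K_*\le^+K(y|x)+K(\ell(x)),$$
where the four middle terms have the argument $(y|x*)$.

**Constructing correct sets.** Call a set of pairs $(x,y)$ *consistent* if pairs with comparable first components have equal second components. Let $p$ range over an enumerable prefix-free set, and let the sets $A_p$ be consistent and uniformly enumerable. Close the set of triples $(p,x,y)$ with $(x,y)\in A_p$ under (R2). The result is correct, because the two triples in the premise of (R1) or (R3) must stem from the same $p$. Hence
$$K_c(y|x*)\le^+\ell(p)\quad\text{for }(x,y)\in A_p.\tag{2}$$

## 3 Setup

**The labelling game.** In the tree of depth $n$, the *vertices* are the strings of length less than $n$, and the *paths* are the strings of length $n$. We draw the root at the top. There is a supply of *items* $z$ with positive rational weights $w(z)$.

Alice makes *requests* $(x,z)$, one at a time, where $x$ is a vertex. After each request Bob places finitely many permanent *labels*, which are also pairs of a vertex and an item. He must *serve* the request: after his move there has to be a label $(v,z)$ with $v\sqsubseteq x$.

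The *load* of a path is the total weight of the distinct items requested on it. Its *cost* is the sum of $w(z)$ over all labels $(v,z)$ on it. Bob wants all costs to be small when all loads are small. If he places a label low, he pays again when Alice requests the item higher up. If he places it high, he charges paths on which the item may never be requested.

**Cells.** Let $n$ be a power of two. If $0\le j\le\log n$ and $2^j$ divides $\ell(v)$, the *cell* $(v,j)$ consists of the vertices $x\sqsupseteq v$ with $\ell(x)<\ell(v)+2^j$. We call $v$ its *top* and $j$ its *order*. The cells of order $j$ partition the tree, and each is itself a tree of depth $2^j$.

**From labels to programs.** We need a result of Vovk and Pavlovic [8], in the form given by [1, Lemma 5.1 and the proof of Theorem 1]. Suppose that an enumerable set $V$ contains at most $m$ prefixes of every infinite sequence. Then one can effectively construct $m$ machines with a one-way input tape such that, for each $v\in V$, one of them halts having read exactly $v$.

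**Lemma 1.** *Let a parameter $\tau$ specify a power of two $n$. Let $\beta(v,y)\ge0$ be defined for $\ell(v)<n$ and enumerable given $\tau$. If $\sum_{v\sqsubseteq u}\sum_y\beta(v,y)\le1$ for every path $u$, then*
$$K_*(y|v*)\le-\log\beta(v,y)+K(\tau)+O(\log\log n).$$

**Proof.** Put $\beta(v)=\sum_y\beta(v,y)$. For $1\le j<\log n$ let $V_j=\{v:\beta(v)>2^{-j}\}$, and let $V_{\log n}$ contain all vertices. Each $V_j$ is enumerable and has at most $2^j$ elements on a path.

Take the least $j$ with $v\in V_j$. Then $\beta(v)\le2^{1-j}$. Apply the coding theorem to the functions $2^{j-1}\beta(v,\cdot)$, each enumerated as long as its sum stays at most $1$. This gives
$$K(y|v,j,\tau)\le^+-\log\beta(v,y)-j.$$
A twice prefix machine first reads prefix codes for $\tau$ and $j$, followed by $j$ bits selecting one of the $2^j$ machines for $V_j$. It runs that machine on the second tape and obtains $v$. It then reads a prefix program for $y$ given $(v,j,\tau)$. The lengths add up to the stated bound. ∎

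## 4 Tight Bounds

The largest gap between the two extreme definitions depends on the complexity level as well as on the length. Put
$$\Delta(n,k):=\min\left\{\tfrac12(k+\log n),\ \tfrac23\log n\right\}.$$

**Theorem 2.**

*(i) If $\ell(x)\le n$ and $K_f(y|x*)\le k$, then*
$$K_*(y|x*)\le k+\Delta(n,k)+O(\log\log n).$$

*(ii) For all sufficiently large $n$ and all integers $0\le k\le n$, there are $x,y$ with $\ell(x)\le n$, $K_f(y|x*)\le^+k$ and*
$$K_*(y|x*)\ge k+\Delta(n,k)-O(\log\log n).$$

The full gap first appears at $k\approx\frac13\log n$, where $K_*\approx\log n$. The theorem measures what a change of complexity can gain in (1).

**Corollary 3.** *For $\ell(x)\le n$, replacing $K_*$ in (1) by a fixed admissible function lowers the right-hand side by at most $\frac23\log n+O(\log\log n)$. Replacing it by $K_f$ lowers the right-hand side by at least $\frac23\log n-O(\log\log n)$ for some such $x$ and some positive computable $\mu$.*

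**Proof.** The first claim follows from (i) and the minimality of $K_f$. For the second, regard $y$ in (ii) as a natural number and replace it by a code of the Bernoulli measure with parameter $1/(y+2)$. A computable injective recoding changes both complexities by $O(1)$. ∎

For the definitions by sets the coefficient is different.

**Theorem 4.** *Consider pairs $x,y$ with $\ell(x)\le n$.*

*(i) $K_*(y|x*)\le K_s(y|x*)+\frac12\log n+O(\log\log n)$.*

*(ii) If $K_f(y|x*)\le k$, then $K_c(y|x*)\le k+\frac12\log n+K(k)+O(\log\log n)$.*

*(iii) For all sufficiently large $n$, each of $K_*-K_c$ and $K_s-K_f$ is at least $\frac12\log n-O(\log\log n)$ on some pair with $K_f=O(\log n)$.*

By Theorem 2, the two gaps in (iii) cannot both occur on the same pair when $n$ is large.

## 5 The Third Requirement

One can enforce (R3) by announcing the length of the program in advance. This turns out to be optimal.

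**Theorem 5.** *Let $f:\mathbb N\to\mathbb N$ be co-enumerable. The implication*
$$K_s(y|x*)\le k\quad\Longrightarrow\quad K_c(y|x*)\le^+k+f(k)$$
*holds for all $x,y,k$ if and only if $K(k)\le^+f(k)$. Moreover, for all sufficiently large $n$ there are $x,y$ with $\ell(x)\le n$ and*
$$K_c(y|x*)-K_s(y|x*)\ge\log\log n-O(1).$$

**Tournaments.** The proof uses the following procedure, which Alice runs while watching the enumeration of a stable set $E$. Below a given string she takes a $D$-ary tree of height $J$, with each edge written as $\log D$ bits. Leaves have height $0$. Each leaf has its own fresh object, called the *winner* of that leaf.

For each step $s=1,\dots,J$, a height $a(s)<s$ and a program length less than $\log D$ are prescribed. Step $s$ has three parts.

1. For the winner $y$ of each vertex of height $s-1$, Alice requests $y$ at the ancestor $x$ of its leaf that has height $a(s)$.
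2. For each such request, she waits for a triple $(q,x,y)\in E$ with $q$ of the prescribed length.
3. Every vertex of height $s$ now has two children whose winners received the same $q$. She makes one of these two the winner of the vertex.

Suppose that the tournament ends. Let $y$ be the overall winner, $v_j$ the ancestor of its leaf at height $j$, and $q_s$ the program it received in step $s$. Then
$$(q,v_j,y)\in E\text{ and }j\ge r\quad\Longrightarrow\quad q\text{ is incomparable with }q_r.\tag{3}$$
Indeed, its rival in step $r$ has a triple $(q_r,x',y')\in E$ with $y'\ne y$ and $x'\sqsupseteq v_r\sqsupseteq v_j$. If $q$ and $q_r$ were comparable, the longer one would describe both $y$ and $y'$ given $x'$.

**Proof of Theorem 5.** If $K_s(y|x*)\le k$, then by (R2) there is a program of length exactly $k$. Put a shortest prefix code for $k$ in front of it. By (2), $K_c(y|x*)\le^+k+K(k)$. This proves sufficiency.

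*The construction.* Let $E$ be the optimal correct set. For every tuple $m_0\le\dots\le m_t$ of natural numbers, run a tournament below a self-delimiting code of the tuple, with $D=2^{m_t+1}$.

List the strings of even length at most $2t$ as $p_1,\dots,p_J$ in post-order: from left to right, with each string placed after its proper prolongations. Define $a(s)$ so that the prolongations of $p_s$, including $p_s$ itself, are the $p_r$ with $a(s)<r\le s$. Then:

- if $p_s\sqsubseteq p_r$, we have $a(s)\le a(r)<r\le s$;
- if $r<s$ and $p_r,p_s$ are incomparable, we have $r\le a(s)$.

If $\ell(p_s)=2i$, prescribe the length $m_i$ for step $s$. For each request $(x,y)$ in that step, enumerate $(p_s,x,y)$ into a set $E'$, which we close under (R2).

The set $E'$ is stable. Different tournaments use incomparable conditions, so consider triples $(p_s,x,y)$ and $(p_r,x',y')$ from one tournament, with $p_s\sqsubseteq p_r$ and $x,x'$ comparable. Since $a(s)\le a(r)$, the vertex $x'$ is an ancestor of both leaves. Its height is at most $r-1\le s-1$, so both $y$ and $y'$ are its winner. Thus $y=y'$.

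Consequently there is a constant $c$, independent of the tuple, such that each request in step $s$ satisfies $K_s(y|x*)\le\ell(p_s)+c$.

*A condition for termination.* We claim that if a tournament ends, then
$$\sum_{i=0}^t2^{2i-m_i}\le\tfrac32.\tag{4}$$
The overall winner has $(q_s,v_{a(s)},y)\in E$ for all $s$. If $r<s$ and $p_r,p_s$ are incomparable, then $q_r,q_s$ are incomparable by (3).

Say that $p_s$ *covers* $p_r$ if $p_s$ is a proper prefix of $p_r$ and $q_s\sqsubseteq q_r$. Suppose that $p_s$ covers two strings $p_r,p_{r'}$ of equal length, with $r<r'$. Apply (R3) to $(q_s,v_{a(s)},y)$ and $(q_{r'},v_{a(r')},y)$. It gives $(q_s,v_{a(r')},y)\in E$. Since $a(r')\ge r$ and $q_s\sqsubseteq q_r$, this contradicts (3).

So each string covers at most one string of each length. Among the $4^i$ strings of length $2i$, at most $1+4+\dots+4^{i-1}<4^i/3$ are therefore covered. The programs of the uncovered strings are pairwise incomparable: for comparable strings this follows from the definition of covering, because the $m_i$ are nondecreasing. Kraft's inequality gives $\sum_i\frac23\,4^i2^{-m_i}\le1$, which is (4).

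*Necessity.* Assume the implication holds for $f$, and put
$$m_i:=\max\{K_c(y|x*):K_s(y|x*)\le2i+c\}\le^+2i+f(2i+c).$$
For every $t$, all waits in the tournament for $(m_0,\dots,m_t)$ end. By (4), $\sum_i2^{-f(2i+c)}<\infty$. The same argument applies with $c+1$ in place of $c$. Hence $\sum_k2^{-f(k)}<\infty$, and the coding theorem gives $K(k)\le^+f(k)$.

*The bound in terms of length.* Take $m_i=2i+g$ and $t=2^{g+1}$. Then (4) fails, so some wait is infinite. The corresponding request has $K_s\le2i+c$ and $K_c>2i+g$ for some $i$. Its condition has length $2^{O(2^g)}$, so we may take $g=\log\log n-O(1)$. ∎

## 6 Proof of the Lower Bounds

Alice will move several waves of items upwards along secret random paths. If Bob usually places labels ahead of the waves, he wastes many of them on a path that no wave visits. Otherwise he pays at most steps along one of the secret paths. The waves are staggered to keep every load small.

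**Lemma 6.** *Let $1\le N\le b$, $b\ge2$ and $B\ge1$ be integers, and give all items weight $1$. In a tree of depth $O(Nb^2\log b)$, Alice can force some cost to reach $N^2bB/4$ while keeping all loads at most $(3N-2)B$. Her strategy is computable from $N,b,B$.*

**Proof.** Fix a deterministic strategy of Bob. We first describe one *stage*, played with fresh items below a current root.

*The waves.* Put $h=Nb$, and let $D$ be the least power of two with $D\ge2N(h+1)^2$. The paths of the stage are words $u=u_0u_1\dots u_h$ over $\mathbb Z_D$, with $\log D$ bits per symbol. We write $u_{0:j}$ for the vertex reached from the current root by $u_0\dots u_j$.

For $0\le i<N$, the positions $ib+1,\dots,(i+1)b$ form *band* $i$. For a position $j$ in band $i$, put $j'=ib$.

There are $N$ waves $d=0,\dots,N-1$. Wave $d$ has an independent uniformly random word $c^d\in\mathbb Z_D^{h+1}$. For every $a\in\mathbb Z_D$ it also has a batch $Y(d,a)$ of $B$ items. All batches are disjoint.

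In *step* $(d,j)$, where $1\le j\le h$, Alice considers every vertex $u_{0:j}$ with
$$u_j+c^d_j=u_{j'}+c^d_{j'}$$
and requests there all items of $Y(d,u_{j'}+c^d_{j'})$, subject to one exception stated below.

The steps are grouped into *sweeps* $0,\dots,2N-2$, performed in this order. Wave $d$ treats band $i$ in sweep $d+N-1-i$. Within a sweep, the bands are treated in increasing order of $i$. Within a band, $j$ decreases. Thus each wave performs its steps in the order $j=h,\dots,1$.

The exception is that a request is omitted if another wave has already made a request at a prefix of that vertex during the current sweep. Hence a path receives at most one batch per sweep, and the stage adds at most $(2N-1)B$ to any load.

*Two kinds of random paths.* Let $X_{d,j}(u)$ count the items of $Y(d,u_{j'}+c^d_{j'})$ that have a label at a prefix of $u_{0:j-1}$ at the end of step $(d,j)$. It is determined by $u_{0:j-1}$ and the following data:
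$$\text{the words of the other waves},\qquad c^d_{j'},\qquad c^d_j,\dots,c^d_h.\tag{5}$$
Indeed, no other symbol of $c^d$ has yet affected the play.

Choose a path $\xi$ and a symbol $a$ uniformly and independently of everything else. Put $\xi^d=(a,\dots,a)-c^d$. Given (5), the prefix $\xi^d_{0:j-1}$ is uniform: its symbol at $j'$ is randomized by $a$, and its other symbols by the unused symbols of $c^d$. Therefore
$$\mathbf E\,X_{d,j}(\xi^d)=\mathbf E\,X_{d,j}(\xi).\tag{6}$$
Let $\rho B$ be the average of these expectations over all $d$ and $j$.

Say that $u$ *avoids* wave $d$ if the symbols of $u+c^d$ are pairwise distinct. That wave then makes no request on $u$. Since $N\binom{h+1}{2}/D\le\frac14$, the path $\xi$ avoids all waves with probability at least $\frac34$. Likewise, $\xi^d$ avoids all waves other than $d$ with probability at least $\frac34$.

*Case $\rho\ge\frac12$.* If $\xi$ avoids all waves, the $N^2$ batches associated with its pairs (wave, band) are distinct. So $\xi$ carries at least
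$$\frac1b\sum_{d,j}X_{d,j}(\xi)$$
labels for items of this stage. This expression lies in $[0,N^2B]$ and has mean $\rho N^2B$. Discarding an event of probability at most $\frac14$ removes at most $N^2B/4$ from the mean. Hence some outcome gives a path with no new load and at least $N^2B/4$ such labels.

*Case $\rho<\frac12$.* If $\xi^d$ avoids the other waves, it receives only the batch $Y(d,a)$, and receives it at every position $j\ge1$. After step $(d,j)$, at least $B-X_{d,j}(\xi^d)$ of these items have a label strictly below $\xi^d_{0:j-1}$ and at a prefix of $\xi^d_{0:j}$. So $\xi^d$ carries at least
$$\sum_j\bigl(B-X_{d,j}(\xi^d)\bigr)$$
labels for items of this stage. This expression lies in $[0,NbB]$. By (6), its mean for a uniformly random $d$ is $(1-\rho)NbB$. Hence some outcome gives a path with new load $B$ and at least $NbB/4$ such labels.

*Iteration.* Fix the outcome just found, and start the next stage at the end of its path. Stop when the first case has occurred $b$ times or the second has occurred $N$ times. Different stages use different items, so the cost is then at least $N^2bB/4$.

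Every stage starts at a vertex with load at most $(N-1)B$, so all loads are at most $(3N-2)B$. There are at most $2b$ stages, each of depth $(h+1)\log D=O(Nb\log b)$.

Finally, restrict the game to this depth, this load bound and a sufficiently large finite set of items, and forbid repeated requests. It becomes a finite game of perfect information in which every strategy of Bob can be beaten. So Alice has a winning strategy, and exhaustive search finds one. ∎

**Proof of Theorem 2(ii).** For all parameters as in Lemma 6, with $N$ and $B$ powers of two, let $\tau$ be a self-delimiting code of $(N,b,\log B)$. Put $m=\lfloor\log(N^2bB/4)\rfloor$. Run Alice's strategy against the following Bob.

After a request $(x,y)$, he waits for a computation $U(p,r)=y$ with $\ell(p)<m$ and $r\sqsubseteq\tau x$. He then places the label $(v,y)$, where $r=\tau v$, or $v=\epsilon$ if $r$ is shorter than $\tau$.

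A fixed $p$ accounts for at most one label on any path, so all costs stay below $2^m$. Since Alice's strategy is winning, some wait must be infinite. For that request,
$$K_*(y|\tau x*)\ge m.$$
Define $F(y|x')=\log(4NB)$ if $x'\sqsupseteq\tau x$ for a request $(x,y)$ of the game with code $\tau$, and $F(y|x')=\infty$ otherwise. The load bound makes $F$ admissible. Hence $K_f(y|\tau x*)\le^+\log(NB)$ for all requests.

Given $n$ and $k$, take a large constant $C$ and put
$$n'=\left\lfloor\frac n{C\log n}\right\rfloor,\quad N=2^{\min\{k,\lfloor\frac13\log n'\rfloor\}},\quad B=\frac{2^k}{N},\quad b=\left\lfloor\sqrt{n'/N}\right\rfloor.$$
Then $N\le b$. Since $k\le n$, we have $\ell(\tau)=O(\log n)$, and so $\ell(\tau x)\le n$. Finally,
$$m\ge k+\tfrac12(\log N+\log n')-O(1)\ge k+\Delta(n,k)-O(\log\log n).\qquad∎$$

**Proof of Theorem 4(iii).** Take $k=0$ in the preceding proof. Then $N=B=1$ and all loads are at most $1$, so the pairs $(\tau x,y)$ from these games form a consistent set. By (2) they have $K_c=O(1)$. This proves the claim about $K_*-K_c$.

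For $K_s-K_f$, let $k\ge1$ and $N=2^k$. Below a self-delimiting code of $k$, run a tournament against the optimal stable set, with $J=N$, $a(s)=s-1$, program length $2k-1$ and $D=4^k$. It requests at most $N$ objects on any path, and only one on the winner's path. By (3), the winner receives $N$ distinct programs.

Run $N$ such tournaments in succession, each below the previous winner's leaf. If all of them ended, (R1) would give $N^2$ distinct programs of length $2k-1$, which is impossible. So some request has $K_s\ge2k$.

Every path has at most $2N$ requested objects, so $K_f\le^+k$ for all requests, as before. The conditions have length $O(k4^k)$. We may therefore take $k=\frac12\log n-O(\log\log n)$. ∎

## 7 Proof of the Upper Bounds

Bob will combine two tools. The first serves requests cheaply if they arrive in rounds of small load. The second predicts items at each vertex, so that the unpredicted requests can be divided into such rounds.

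Throughout this section we replace $n$ by the least power of two greater than $n$. This changes the bounds by $O(1)$. Bob ignores a request $(x,z)$ if $z$ was requested earlier at a prefix of $x$, since it is already served. Thus *on any path, successive requests for one item move upwards*. All numbers in his strategies will be real algebraic and effectively given, so he can compare them exactly.

**Rounds of small load.** The next proof combines a John–Nirenberg type estimate [3] with exponential weights [5].

**Lemma 7.** *Let the depth $b$ be a power of two, and put $L=2+\log b$. Suppose that the play is divided into consecutive rounds whose beginnings are announced. Let $\mathrm{load}_r$ be the load of the requests of round $r$ alone, and suppose that it never exceeds a given rational $P>0$. Then Bob has a computable strategy such that, for every path $u$,*
$$\mathrm{cost}(u)\le24L^3\Bigl(Pb+\sum_r\mathrm{load}_r(u)\Bigr).$$

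We first treat a single round. For a positive distribution $\pi$ on paths, let $\pi(v)$ be the probability of passing through $v$. Let $\kappa(x)$ be the total weight of the labels at $x$.

**Claim 8.** *Given $\pi$, Bob can ensure that at all times and for all vertices $v$,*
$$G(v):=\sum_{x\sqsupseteq v}\kappa(x)\frac{\pi(x)}{\pi(v)}\le3L^3\,\mathbf E_\pi[\mathrm{load}\mid v].$$

**Proof of Claim 8.** Bob treats each item separately, so fix one. Every request is first given to the cell $(\epsilon,\log b)$.

For a cell $(v,j)$, let $W$ be the set of paths through the requests it has received, including the current one. If $\pi(W)>\pi(v)/L$, the cell serves the request by a label at $v$. Otherwise it passes the request to the subcell of order $j-1$ containing it. A cell of order $0$ always takes the first option.

Put $m=\min\{\pi(W),\pi(v)/L\}$. We show by induction that the sum of $\pi(x)$ over the vertices labelled by this cell and its subcells is at most $a_jm$, where
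$$a_{-1}=0,\qquad a_j=L+(1+1/L)\,a_{j-1}.$$
The cell's own label contributes at most $Lm$. The requests it passed on cover a set $W'$ of paths with $\pi(W')\le m$. Let $W_1\subseteq W'$ be the set covered by those passed to the upper subcell $(v,j-1)$. The paths through a lower subcell lie either all inside $W_1$ or all outside it. By induction:

- the upper subcell contributes at most $a_{j-1}\pi(W_1)$;
- the lower subcells inside $W_1$ together contribute at most $a_{j-1}\pi(W_1)/L$;
- the other lower subcells together contribute at most $a_{j-1}\pi(W'\setminus W_1)$.

The total is at most $a_jm$. Also $a_j\le3L^2$, since $j<L$ and $(1+1/L)^L<3$.

Now fix any vertex $v$, and split the levels $[\ell(v),b)$ into at most $L$ maximal dyadic intervals. Every cell whose top prolongs $v$ is contained in a cell spanning one of these intervals. For each interval, these cells have disjoint sets $W$. So the sum of $\pi(x)$ over the labelled $x\sqsupseteq v$ is at most $3L^3$ times the probability that a path passes through $v$ and carries a request for the item. Multiply by the weight of the item and sum over items. ∎

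**Proof of Lemma 7.** Put $Q=6L^3P$, and serve a round as in Claim 8. Then $G(v)\le Q/2$. Let $\mathrm{cost}_v$ count only the labels of this round at prolongations of $v$. Induction from the bottom of the tree gives
$$\mathbf E_\pi\bigl[2^{\mathrm{cost}_v/(2Q)}\mid v\bigr]\le1+G(v)/Q.$$
For the induction step, put $\alpha=\kappa(v)/Q$ and $\gamma=(G(v)-\kappa(v))/Q$, and use
$$2^{\alpha/2}(1+\gamma)\le(1+\alpha/2)(1+\gamma)\le1+\alpha+\gamma.$$

Let $\mathrm{cost}_r$ be the cost of round $r$, and put $\lambda=\mathbf E_\pi[\mathrm{load}_r]/P$. At the root we obtain $\mathbf E_\pi2^{\mathrm{cost}_r/(2Q)}\le1+\lambda/2$. Since $2^{-a}\le1-a/2$ on $[0,1]$, we also have $\mathbf E_\pi2^{-\mathrm{load}_r/P}\le1-\lambda/2$. The inequality of arithmetic and geometric means yields
$$\mathbf E_\pi\,2^{\mathrm{cost}_r/(4Q)-\mathrm{load}_r/(2P)}\le1.\tag{7}$$

Give each path the initial value $\Phi(u)=1$. In each round Bob starts afresh with $\pi$ proportional to $\Phi$. Afterwards he multiplies $\Phi(u)$ by the power of two in (7). The sum of $\Phi$ never exceeds $2^b$, also if an unfinished round is included. Hence
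$$\sum_r\left(\frac{\mathrm{cost}_r(u)}{4Q}-\frac{\mathrm{load}_r(u)}{2P}\right)\le b,$$
which implies the lemma. ∎

**Predicting the items.** We now assume that all loads are at most $1$. Time $t$ is the moment just after the $t$-th request. The next proof uses the stability of strongly convex minimization, familiar from online learning [7], and the dyadic argument of Rademacher and Menshov.

**Lemma 9.** *Let $T$ be a power of two. Bob can compute a phase $e(v,t)\in\{0,\dots,T\}$ for every vertex, and a finite set $S(v,e)$ of items when $v$ enters phase $e$, with the following properties.*

*(a) If $v'\sqsubseteq v$ and $t'\ge t$, then $e(v',t')\ge e(v,t)$.*

*(b) Each $S(v,e)$ has weight at most $8$. For fixed $v$, their union has weight at most $8(1+\log T)^2$.*

*(c) Fix $v$ and $e$. Consider the requests $(x,z)$ with $x\sqsupseteq v$ and $z\notin S(v,e)$ that are made at times $t$ with $e(x,t)=e(v,t)=e$. Their load is at most $32/T$ on every path.*

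**Proof.** Let $A_t(u)$ be the set of items requested on the path $u$ by time $t$. For finitely supported vectors $\sigma$ with coordinates $\sigma_z\in[0,1]$, put $\|\sigma\|^2=\sum_zw(z)\sigma_z^2$ and
$$\Psi_{v,t}(\sigma):=\max_{u\sqsupseteq v}\sum_{z\in A_t(u)}w(z)(1-\sigma_z)+\tfrac12\|\sigma\|^2.$$
This strongly convex function has a unique minimizer $\sigma(v,t)$, supported on the items requested so far. Finding it is a finite quadratic program with rational data. The minimum $H(v,t)$ lies in $[0,1]$, as one sees by taking $\sigma=0$.

If $z$ has been requested at a prefix of $v$, it belongs to every $A_t(u)$ in the maximum. Its coordinate then enters only through $w(z)(1-\sigma_z+\sigma_z^2/2)$, and so
$$\sigma_z(v,t)=1.\tag{8}$$
If $v'\sqsubseteq v$ and $t'\ge t$, then $\Psi_{v',t'}\ge\Psi_{v,t}$ pointwise. Evaluating at $\sigma(v',t')$ and using strong convexity gives
$$H(v',t')-H(v,t)\ge\tfrac12\|\sigma(v',t')-\sigma(v,t)\|^2.\tag{9}$$
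Define $e(v,t)=\lfloor TH(v,t)\rfloor$. If $v$ enters phase $e$ at time $t_0$, put $S(v,e)=\{z:\sigma_z(v,t_0)\ge\frac12\}$. Property (a) follows from (9).

For (b), list the minimizers at the entry times of $v$ as $\sigma^0=0,\sigma^1,\dots,\sigma^T$, repeating the last one if necessary. By (9), $\|\sigma^i\|^2\le2$, which gives the first bound.

Next consider the dyadic increments $\sigma^{(r+1)2^j}-\sigma^{r2^j}$. By (9), their squared norms sum to at most $2$ for each of the $1+\log T$ values of $j$. Every $\sigma^i$ is a sum of at most $1+\log T$ of these increments. Applying the Cauchy–Schwarz inequality in each coordinate gives
$$\sum_zw(z)\max_i(\sigma^i_z)^2\le2(1+\log T)^2,$$
and the second bound follows.

For (c), fix a path and a time $t_1$ at which $v$ is in phase $e$. Let $x$ be the lowest vertex on the path that has received one of the requests in question by time $t_1$. By (a), $e(x,t_1)=e$. By (9), both $\sigma(x,t_1)$ and $\sigma(v,t_0)$ are within $\sqrt{2/T}$ of $\sigma(v,t_1)$. Hence
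$$\|\sigma(x,t_1)-\sigma(v,t_0)\|^2\le8/T.$$
Each item in question has coordinate $1$ in the first vector, by (8), and coordinate less than $\frac12$ in the second. Their total weight is therefore at most $32/T$. ∎

**Proof of Theorem 2(i).** Let $b\le n$ be a power of two, and call the cells of order $\log b$ *blocks*. Bob follows three rules, in this order.

1. When the top $v$ of a block enters phase $e$, he labels $v$ with all items of $S(v,e)$.
2. Suppose the request $(x,z)$ at time $t$ lies in the block with top $v$, and $z\notin S(v,e(v,t))$. If $e(x,t)<e(v,t)$, he places the label $(x,z)$.
3. If such a request has $e(x,t)=e(v,t)$, he serves it inside the block by Lemma 7. The rounds are the phases of $v$, and $P=32/T$, as Lemma 9(c) permits.

Fix a path. It meets $n/b$ blocks, so Rule 1 costs at most $8(1+\log T)^2n/b$.

Suppose Rule 2 is applied to $(x,z)$ at time $t$. Any later request for $z$ on the path in another block is at a prefix of $v$, and so has phase greater than $e(x,t)$. Thus each item is subject to Rule 2 in at most $T$ blocks of the path. The rule costs at most $bT$.

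For Rule 3, the loads of the rounds in one block sum to at most $32(T+1)/T\le64$. With $L=2+\log b$, the total cost is therefore at most an integer $R$ with
$$R=O\Bigl(\frac nb(1+\log T)^2+bT+L^3\Bigl(\frac nT+\frac nb\Bigr)\Bigr).\tag{10}$$
The last term is absent if Rule 3 is never used.

*The bound $\frac23\log n$.* Take as items all pairs $(y,k)$, with weight $2^{-k-1}$. Alice requests $(y,k)$ at $x$ when she discovers that $K_f(y|x*)\le k$. The load of a path $u$ is at most $\sum_y2^{-K_f(y|u*)}\le1$.

Choose $b=T=2^{\lceil\frac13\log n\rceil}$, so that $R=O(n^{2/3}\log^3n)$. Let $\beta(v,y)$ be $1/R$ times the total weight of the labels $(v,(y,k))$, over all $k$. If $K_f(y|x*)\le k$, then $\beta(v,y)\ge2^{-k-1}/R$ for some $v\sqsubseteq x$. Lemma 1 with $\tau=\log n$ gives
$$K_*(y|x*)\le k+\tfrac23\log n+O(\log\log n).$$

*The bound for $k\le\frac13\log n$.* Fix $k$. Take the objects $y$ as items, with weight $2^{-k}$, and request $(x,y)$ when $K_f(y|x*)\le k$ is discovered.

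Choose $T=2^{k+6}$. Then $32/T$ is less than the weight of one item, so Rule 3 is never used. With $b=2^{\lceil(\log n-k)/2\rceil}$, formula (10) gives $R=O(\sqrt{n2^k}\log^2n)$. Apply Lemma 1 as before, with $\tau=(\log n,k)$. Here $K(\tau)=O(\log\log n)$, and we get
$$K_*(y|x*)\le k+\tfrac12(k+\log n)+O(\log\log n).\qquad∎$$

**Proof of Theorem 4(i).** Let $E$ be the optimal stable set, and use blocks of depth $b=2^{\lceil\frac12\log n\rceil}$. For each infinite sequence $\alpha$, consider the play in which $(x,y)$ is requested when a triple $(p,x,y)$ with $p\sqsubseteq\alpha$ appears in $E$. These requests form a consistent set.

Bob serves the first request in each block at the top of that block. He serves any other request, if necessary, at its own vertex. If a path has a request in some block, then all requests in its lower blocks concern the same object, and those blocks need only their top labels. So every path carries at most $R=n/b+b$ labels.

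Let $\beta(v,y)$ be $1/R$ times the uniform measure of the set of $\alpha$ whose play produces the label $(v,y)$. This set is effectively open, so $\beta$ satisfies the assumptions of Lemma 1 with $\tau=\log n$.

If $(p,x,y)\in E$, every $\alpha\sqsupseteq p$ produces a label for $y$ at $x$ or at the top of its block. (In this proof Bob treats all requests, ignoring none, and a label is necessary whenever the top of the block does not carry $y$.) One of these two vertices therefore has $\beta(v,y)\ge2^{-\ell(p)-1}/R$. Lemma 1 completes the proof. ∎

**Proof of Theorem 4(ii).** Fix $k$, give each object $y$ weight $2^{-k}$, and request $(x,y)$ when $K_f(y|x*)\le k$ is discovered. Apply Lemma 9 with $T=2^{\lceil\frac12\log n\rceil}$.

For a request at $x$ at time $t$, put $e=e(x,t)$. Assign it to the cell $(v,j)$ of largest order that contains $x$ and satisfies $e(v,t)=e$. Call $(e,j)$ the *type* of the request. We have the following property.

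> $(\ast)$ No later request of this type is made at a proper prefix of $v$.

Indeed, if $v\ne\epsilon$, the enclosing cell of order $j+1$ has a top $v'$ with $e(v',t)>e$. Thus $\ell(v')=\ell(v)-2^j$. The tops of all cells of order $j$ above $v$ are prefixes of $v'$, so their phases exceed $e$ from now on.

Since requests for one object move upwards, $(\ast)$ implies that on any path its requests of one type lie in a single cell.

*Requests with $y\notin S(v,e)$.* Serve these inside their assigned cell by Lemma 7, with the phases of $v$ as rounds and $P=32/T$. Fix a path and an order $j$. Each object occurs in at most one cell for each $e$, so the loads of all rounds of all these cells sum to at most $T+1$. The terms $P2^j$ sum to $32n/T$.

Summing over $j$ gives cost $O(\sqrt n\log^4n)$. Lemma 1 with $\tau=(\log n,k)$ now gives the required bound, even for $K_*$.

*Requests with $y\in S(v,e)$.* Give these requests colours from a set of size $9\cdot2^k$. At the first request of type $(e,j)$ in the cell $(v,j)$, fix an injective colouring of $S(v,e)$ that avoids the colours of all requests of this type at proper prefixes of $v$. Each request of this type in the cell gets the colour of its object.

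Such a colouring exists. There are at most $2^k$ colours to avoid, one per object on the path to $v$, and $|S(v,e)|\le8\cdot2^k$. By $(\ast)$, no further colours to avoid will appear.

Thus the requests of one type and one colour form a consistent enumerable set. It is specified by $\log n$, $k$, $j$, $e$ and the colour. These data have a prefix code of length
$$K(k)+\log T+k+O(\log\log n),$$
and (2) completes the proof. ∎

## 8 Discussion

**Conclusion.** No two of the four definitions in [2] agree within a constant. Among monotone co-enumerable functions satisfying Kraft's inequality, the largest possible saving over $K_*$ is $\frac23\log n$, within $O(\log\log n)$. The coefficient comes from balancing the costs $n/b$, $bT$ and $n/T$ in (10), and Lemma 6 shows that this balance is optimal up to logarithmic factors.

**The prediction bound.** The proof of (1) in [2] works with the optimal correct set, so it establishes (1) with $K_c$ in place of $K_*$. By Theorem 4, the largest gain over the stated bound is $\frac12\log n\pm O(\log\log n)$. This observation and Corollary 3 compare complexity terms. They are not lower bounds on the actual loss of $M$.

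**Open problems.** We do not know whether the term $K(k)$ in Theorem 4(ii) can be removed. It affects the leading coefficient only when $k$ is at least a fixed positive power of $n$, and Theorem 2 then still bounds that coefficient by $\frac23$. Theorem 5 is optimal in terms of the complexity level, but we have no upper bound matching its $\log\log n$ in terms of length.

## References

[1] M. Andreev, G. Posobin and A. Shen. Plain stopping time and conditional complexities revisited. *Proc. MFCS 2018*, LIPIcs 117, 2:1–2:12. Numbering follows arXiv:1708.08100.

[2] A. Chernov, M. Hutter and J. Schmidhuber. Algorithmic complexity bounds on future prediction errors. *Information and Computation* 205 (2007), 242–261. arXiv:cs/0701120.

[3] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics* 14 (1961), 415–426.

[4] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. 2nd edition, Springer, 1997.

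[5] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation* 108 (1994), 212–261.

[6] An. Muchnik, I. Mezhirov, A. Shen and N. Vereshchagin. Game interpretation of Kolmogorov complexity. arXiv:1003.4712, 2010.

[7] S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning* 4 (2012), 107–194.

[8] V. Vovk and D. Pavlovic. Universal probability-free prediction. *Annals of Mathematics and Artificial Intelligence* 81 (2017), 47–70. arXiv:1603.04283.
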